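# Using Folding to Prove Lower Bounds on the Number of Test Points for Program Segments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Romanik and Vitter bounded the number of random test points that show a program to be approximately correct. We determine how many points are needed when the tester may choose them. Programs have one input, and their error ε is measured under the uniform distribution on [0,1]. For $n$ lines of straight line code followed by a sign test, the best test sets and random test sets both have size $(\frac23+o(1))\frac n\epsilon\ln\frac1\epsilon$, provided that $\ln\frac1\epsilon$ is superlinear and subexponential in $n$. For a loop with $L$ lines, one embedded if-then-else statement and an iteration bound of at least $L$, both have size $(1+o(1))\frac L\epsilon\ln\frac1\epsilon$ in a corresponding range. For the straight line class with $n$ large, choosing the points saves only a constant factor from $\epsilon=1/25$ until ε is doubly exponentially small in $n$. As $\epsilon\to0$ with $n$ fixed, the logarithm disappears, but the optimal size becomes $2^{\Theta(n)}/\epsilon$.

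## 1 Introduction

Whether test data should be designed or drawn at random is an old question in software engineering [DN84]. Romanik and Vitter [RV96] gave a setting in which it can be posed exactly. They group programs by syntactic structure and ask how many tests guarantee that a program which passes them has error at most ε. At fixed confidence they show that $O(\frac d\epsilon\log\frac1\epsilon)$ random points suffice, where $d$ bounds the pseudo dimension of the class. They obtain $d=O(n^2\log n)$ for $n$ lines of straight line code. They obtain $d=O(nL^2\log L)$ for a loop with $L$ lines, one embedded if-then-else statement and at most $n$ iterations.

There is good reason to expect chosen points to do much better. These programs have a single input, so two of them disagree on a bounded number of intervals. An evenly spaced grid therefore tests any fixed class with $O(1/\epsilon)$ points, whereas random points leave gaps that cost a logarithmic factor.

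We show that this advantage is absent over a very wide range of ε, even under the uniform distribution on [0,1]. We study two classes:

- The class $D_n$ consists of $n$-line straight line programs whose result is observed through its sign. These are the sets whose dimension Romanik and Vitter call VCP-dimension.
- The class $P_{n,k,m}$ is their class of loops with at most $n$ iterations, $k$ lines outside the if-then-else statement and $m$ lines in each branch.

Put $L=k+2m$ and $\lambda=\ln(1/\epsilon)$. Each entry below is the size *both* of the best test sets and of sufficient random samples.

| Class | Assumptions | Number of test points |
|---|---|---|
| $D_n$ | $n=o(\lambda)$, $\ln\lambda=o(n)$ | $(\frac23+o(1))\,n\lambda/\epsilon$ |
| $P_{n,k,m}$ | $n\ge L$, $nL=o(\lambda)$, $\ln\lambda=o(k)$ | $(1+o(1))\,L\lambda/\epsilon$ |
| $D_n$ | $n$ large, $\epsilon\le\frac1{25}$, $\lambda\le2^{n/4}$ | $\Theta((n^2+n\lambda)/\epsilon)$ |
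| $P_{n,k,m}$ | $k$ large, $m\le k$, $\epsilon\le\frac1{25}$, $\lambda\le2^{k/4}$ | $\Theta((nk^2+k\lambda)/\epsilon)$ |

For example, the first row applies when $\epsilon=2^{-n^2}$. In the ranges of the last two rows the bounds of [RV96] can be lowered to the stated orders, and no rule for selecting test points can lower them further. Some exponential restriction on λ is necessary, since the grid eventually beats random testing. We also prove that, for a fixed class and $\epsilon\to0$, the coefficient of $1/\epsilon$ must be exponential in the running time, although the dimension is polynomial.

Our main construction folds the input interval. Given any $N$ test points, about $\log_2\ln N$ quadratic maps stack test-free intervals of total length almost $(\ln N)/N$ on top of one another, and they do so at many places at once. Each further constant in the program selects one more stack on which to give a wrong answer. The argument is a version, with reflections in place of translations, of Szemerédi's cube lemma [Sze69].

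Chosen test sets for approximate testing were studied by Romanik [Rom92]. They are ε-nets, in the sense of Haussler and Welzl [HW87], for the sets on which programs disagree. Komlós, Pach and Woeginger [KPW92] showed with random set systems that random sampling can be nearly optimal, including its leading constant. Superlinear lower bounds for geometric classes are due to Alon [Alo12], Pach and Tardos [PT13], Kupavskii, Mustafa and Pach [KMP16], and Balogh and Samotij [BS20], among others. Those geometric bounds keep the class fixed and construct, for each ε, a special finite distribution in two or more dimensions. Ours keep the distribution fixed, uniform and one-dimensional, and give exact leading constants. In return the program length must grow with $\log\log(1/\epsilon)$, as the grid shows.

## 2 Measuring the Cost of Testing

Programs have rational constants and are evaluated exactly on real inputs. We write $|A|$ for the Lebesgue measure of a set $A$, or for its cardinality if it is a finite set of points. Throughout, $0<\epsilon<1$ and $\lambda=\ln(1/\epsilon)$.

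**Definition.** A *line* is an assignment $y_j=a\circ b$ with $\circ\in\{+,-,*\}$. A program in $D_n$ executes $n$ lines, whose operands are constants, the input $x$ or earlier variables. It then outputs 1 if $y_n>0$ and 0 otherwise.

**Definition.** ([RV96]) For $n,k,m\ge1$, the class $P_{n,k,m}$, called $P_{\mathrm{for}(n,k),\mathrm{if}(m)}$ in [RV96], has the following schema:

```
y_j = a;
for i = l to u do
    k1 lines;
    if b ∘ c then (m lines) else (m lines);
    k2 lines;
output(y_{k+m})
```

Here $k_1+k_2=k$, the bounds $l,u$ are integers with $u-l<n$, and $a$ is $x$ or a constant. All other variables start at 0. The lines assign $y_1,\dots,y_{k+m}$ in order, and their operands may be constants, $x$, $i$ or any variables. The condition compares a constant $c$ with a constant, $x$, $i$ or one of $y_1,\dots,y_{k_1}$. We put $L=k+2m$.

By using one iteration, $P_{n,k,m}$ computes every function in $D_k$.

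**Definition.** The *error* of $q$ with respect to $p$ is the measure of $\{x\in[0,1]\mid q(x)\ne p(x)\}$. A finite set $T\subset\mathbb R$ is an *ε-test set* for $p\in P$ if every $q\in P$ that agrees with $p$ on $T$ has error at most ε.

- $\mathrm{opt}(P,\epsilon)$ is the least $s$ such that every $p\in P$ has an ε-test set of at most $s$ points.
- $\mathrm{rand}(P,\epsilon)$ is the least $s$ such that, for every $p\in P$, a sample of $s$ independent uniform points of [0,1] is an ε-test set with probability at least $1-\epsilon$.

Clearly $\mathrm{opt}\le\mathrm{rand}$, and the sample size for any lower positive confidence lies between them. Romanik and Vitter measure error by the mean of $|q-p|$, truncated at a maximum loss. With maximum loss 1, their error is at most ours, and the two are equal for programs with outputs 0 and 1. Our lower bounds use only such programs, so all results hold for either definition.

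We first record the advantage of a grid.

**Proposition 2.1** *We have $\mathrm{opt}(D_n,\epsilon)\le2^{n+3}/\epsilon$ and $\mathrm{opt}(P_{n,k,m},\epsilon)\le2^{O(nL)}/\epsilon$. For $\epsilon\le\frac14$, both classes have $\mathrm{rand}\ge\lambda/(4\epsilon)$.*

**Proof.** If every disagreement set is a union of at most $B$ intervals and points, the multiples of $\epsilon/B$ in [0,1] form an ε-test set. Two programs in $D_n$ test polynomials of degree at most $2^n$, so $B\le2^{n+2}+1$. For two loops, consider all branch conditions and all differences of outputs along all execution paths. These are $2^{O(n)}$ polynomials of degree at most $2^{nL}$, so $B=2^{O(nL)}$.

Both classes contain the zero function and the indicator of $x<c$ for a rational $c\in(\epsilon,2\epsilon)$. A sample of size $s$ fails to distinguish them with probability at least $(1-2\epsilon)^s\ge e^{-4\epsilon s}$. □

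All our lower bounds on opt use the zero function as the specification.

**Definition.** A real polynomial $f$ *fools* a finite set $T$ if $f<0$ on $T$ and $f>0$ on a subset of [0,1] of measure greater than ε.

If a class contains the indicator of $f>0$ for such an $f$, then $T$ is not an ε-test set for the zero function. The subset in the definition can be taken compact, so $f$ still fools $T$ after a small change in the constants used to compute it. We may therefore construct $f$ with real constants and replace them by rationals afterwards.

## 3 Testing with Random Points

The upper bounds use Warren's theorem in the following form.

**Theorem 3.1** [War68, GJ95] *Any $S\ge1$ real polynomials of degree at most $D\ge1$ in $d$ variables take at most $(8eDS)^d$ sign vectors in $\{-,0,+\}^S$.*

The next lemma is the double sampling argument of [KPW92], with the count of patterns left in a form that separates the number of parameters from the degree.

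**Lemma 3.1** *Let $d\ge1$ and $H\ge0$. Suppose that for every $p\in P$ and every sequence of $M$ inputs, the programs $q\in P$ give at most $e^HM^d$ patterns of agreement with $p$. Then for every $\gamma>0$,*
$$\mathrm{rand}(P,\epsilon)\le\frac{1+\gamma}{\epsilon}\Big((d+1)\lambda+H+O_\gamma(d\ln 2d)\Big).$$

**Proof.** Choose an integer $R\ge3$ with $(1-2/R)^{-1}\le1+\gamma$. Draw $Rs$ points and put $u=\epsilon s$. Suppose the first $s$ points miss a disagreement set of measure greater than ε. A binomial variable reaches the integer part of its mean with probability at least $\frac12$. So with at least this probability, the set contains at least $j=\lfloor(R-1)u\rfloor$ of the remaining points.

Now fix the $Rs$ points and permute them at random. A given set of at least $j$ of them avoids the first $s$ positions with probability at most $(1-1/R)^j$. The probability that the first $s$ points are not an ε-test set is therefore at most
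$$6e^H(Ru/\epsilon)^de^{-(1-1/R)u}.$$
Since $d\ln(Ru)\le u/R+d\ln(R^2d)$, this is at most ε when
$$(1-2/R)u\ge(d+1)\lambda+H+d\ln(R^2d)+\ln6.\qquad\square$$

## 4 Folding the Input Interval

In this section we fix $0<\alpha\le\frac1{10}$ and put $\kappa=\alpha^2/8$ and $\nu=(\kappa/8)^{1/\alpha}$.

### 4.1 A Single Fold

We will fold a set onto itself while doing little more than squaring its density. To keep the fold nearly isometric, we must stay away from the crease. A nonconcentration condition of the kind used in Frostman's lemma makes this possible.

**Definition.** A *pair* $(A,J)$ consists of a compact interval $J$ and a measurable set $A\subseteq J$ with $|A|>0$. Its *density* is $\delta=|A|/|J|$, and its *weight* is $\Phi=|A|/|J|^\alpha=\delta|J|^{1-\alpha}$. The pair is *spread* if $|A\cap I|\le(|I|/|J|)^\alpha|A|$ for every interval $I$.

**Lemma 4.1** *For every pair $(A,J)$ there is a compact interval $J'\subseteq J$ such that $(A\cap J',J')$ is spread and has at least the density and the weight of $(A,J)$.*

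**Proof.** The ratio $|A\cap I|/|I|^\alpha$ is continuous in the endpoints of $I\subseteq J$ and tends to 0 with $|I|$. Let $J'$ maximize it. The new pair is spread by maximality, and its weight has not decreased. Since $|J'|\le|J|$, neither has its density. □

**Lemma 4.2** *Let $(A,J)$ be spread, with density δ, and let $r\ge1$. There are a quadratic $\varphi(y)=(y-c)^2/(2h)$ and a pair $(A^+,J^+)$ with the following properties.*

1. *The set $\varphi^{-1}(J^+)$ consists of two disjoint subintervals of $J$. Each is mapped bijectively onto $J^+$, with $1-\kappa/r\le|\varphi'|\le1+\kappa/r$.*
2. *We have $\varphi^{-1}(A^+)\subseteq A$.*
3. *We have $|J^+|=(\kappa\nu/r)|J|$, and the new density is at least $(1-\kappa)^2\delta^2$.*

**Proof.** Put $D=\nu|J|$ and $w=\kappa D/(2r)$. Let Ω be the set of $(u,v)\in J^2$ such that $|u-v|\ge D$ and both points are at distance at least $w$ from the ends of $J$. Define
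$$S(u,v)=\{t\in[-w,w]\mid u-t\in A,\ v+t\in A\}.$$

Call $(a,b)\in A^2$ *good* if $|a-b|\ge2D$ and both points are at distance at least $D$ from the ends of $J$. Since $(A,J)$ is spread, the fraction of $A^2$ that is not good is at most $4\nu^\alpha+(4\nu)^\alpha\le\kappa$. If $(a,b)$ is good and $|t|\le w$, then $(a+t,b-t)\in\Omega$. By Fubini's theorem,
$$\int_\Omega|S(u,v)|\,du\,dv\ge2w(1-\kappa)|A|^2.$$
Hence some $(u,v)\in\Omega$ has $|S(u,v)|\ge2w(1-\kappa)\delta^2$. By symmetry we may assume $u<v$.

Put $c=(u+v)/2$ and $h=(v-u)/2$. Then
$$\varphi(u-t)=\varphi(v+t)=(h+t)^2/(2h).$$
The derivative in $t$ is $1+t/h$, and $w/h\le\kappa/r$. Let $J^+$ and $A^+$ be the images of $[-w,w]$ and $S(u,v)$ under this function of $t$. Then $|J^+|=2w$ and $|A^+|\ge(1-\kappa)|S(u,v)|$, and the three properties follow. □

### 4.2 Repeated Folding

**Theorem 4.1** *Let $N$ be sufficiently large in terms of α, put $\Delta=N^{\alpha/2-1}$, and let $T\subset\mathbb R$ have at most $N$ points. There exist*

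- *a polynomial $g$ computed by $3\log_2\ln N+O_\alpha(1)$ lines with real constants,*
- *a number $0<\sigma\le1/N$, and*
- *a set $B$ of at least $N^{\alpha^2/4}$ reals whose pairwise distances lie in $[\Delta,1]$,*

*such that the following hold for every $a\in B$.*

1. *No $x\in T$ satisfies $|g(x)-a|\le\sigma$.*
2. *The set of $x\in[0,1]$ with $|g(x)-a|\le(1-\alpha)\sigma$ has measure at least $(1-6\alpha)(\ln N)/N$.*

**Proof.** Choose an integer $r\ge1$ and a number $\eta\in(\alpha/2,\alpha]$ with
$$\eta2^r=(1-4\alpha)\ln N.$$
Put $\rho=\eta/(2N)$, and let $E$ be the set of points of [0,1] at distance greater than ρ from $T$. Then $|E|\ge1-\eta$.

Starting from $(E,[0,1])$, perform $r$ rounds, each an application of Lemma 4.1 followed by Lemma 4.2. The density and weight after $i$ rounds satisfy
$$\delta_{i+1}\ge(1-\kappa)^2\delta_i^2,\qquad\Phi_{i+1}\ge(1-\kappa)^2(\kappa\nu/r)\,\delta_i\Phi_i.$$
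Put $\beta=(1-\kappa)^2(1-\eta)$. By induction,
$$\delta_i\ge\frac{\beta^{2^i}}{(1-\kappa)^2},\qquad\Phi_i\ge\frac{\beta^{2^i}}{(1-\kappa)^2}\Big(\frac{\kappa\nu}r\Big)^i.$$
Since $-\ln\beta\le4\kappa+\eta+\eta^2\le(1+2\alpha)\eta$, we have $\beta^{2^r}\ge N^{-1+2\alpha+8\alpha^2}$. Also $r=\log_2\ln N+O_\alpha(1)$, so $(\kappa\nu/r)^r=N^{-o(1)}$. Thus $\Phi_r\ge N^{2\alpha-1}$.

Apply Lemma 4.1 once more to obtain a spread pair $(A,J)$. Its weight is at most $|J|^{1-\alpha}$, and $1-2\alpha\le(1-\alpha)^2$. Therefore
$$N^{\alpha-1}\le|J|\le1.$$
Let $B$ be a maximal subset of $A$ whose points are at distance at least Δ from one another and from the ends of $J$. Then $|B|+2$ intervals of length $2\Delta$ cover $A$. Each holds at most a fraction $2N^{-\alpha^2/2}$ of $A$, so $|B|\ge N^{\alpha^2/4}$.

Let $g$ be the composition of the $r$ quadratics, each of which takes three lines. The set $g^{-1}(J)$ consists of $2^r$ disjoint subintervals of [0,1]. Each is mapped bijectively onto $J$, with $1-\kappa\le|g'|\le e^\kappa$. Moreover $g^{-1}(A)\subseteq E$.

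Put $\sigma=(1-\kappa)\rho$. For $a\in B$ the interval $[a-\sigma,a+\sigma]$ lies in $J$. If $|g(x)-a|\le\sigma$, then $x$ is within ρ of a point of $g^{-1}(a)\subseteq E$, so $x\notin T$. The set in property 2 has measure at least
$$2^r\cdot2(1-\alpha)\sigma e^{-\kappa}\ge(1-\alpha)(1-\kappa)^2(1-4\alpha)\frac{\ln N}N\ge(1-6\alpha)\frac{\ln N}N.\qquad\square$$

### 4.3 Spending One Constant on Each Interval

A faulty program should give the wrong answer when $g(x)$ is near one of $K$ points of $B$. Storing both endpoints of each interval would waste half of its constants. We store only the centers, and use a second polynomial to equalize the widths.

**Definition.** Let $a_1,\dots,a_K\in B$ be distinct. Put $Q(y)=\prod_j(y-a_j)$ and $Q_j(y)=Q(y)/(y-a_j)$. A *gauge* for $Q$ is a real polynomial $w$ of degree less than $K$ such that, for every $j$,
$$1-\frac\alpha4\le\left|\frac{w(y)}{Q_j(y)}\right|\le1+\frac\alpha4\qquad\text{whenever }|y-a_j|\le\sigma.$$

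**Lemma 4.3** *Let ε be sufficiently small in terms of α, let $1\le K\le\lambda$, and let $T$ have at most $N=\lfloor(1-7\alpha)K\lambda/\epsilon\rfloor$ points. Take $g,\sigma,B$ from Theorem 4.1 and put $\theta=(1-\alpha/2)\sigma$. Then $g$ takes $3\log_2\lambda+O_\alpha(1)$ lines. For any distinct $a_1,\dots,a_K\in B$ and any gauge $w$, the polynomial*
$$f(x)=\theta^2w(g(x))^2-Q(g(x))^2$$
*fools $T$. The derivative $Q'$ is always a gauge.*

**Proof.** We have $\lambda\le\ln N\le3\lambda$, which gives the number of lines. For $|y-a_j|\le\sigma$,
$$\frac{Q'(y)}{Q_j(y)}=1+\sum_{i\ne j}\frac{y-a_j}{y-a_i}=1+O(N^{-\alpha/2}\ln N),$$
so $Q'$ is a gauge.

Let $w$ be any gauge and put $F=\theta^2w^2-Q^2$. Then $F$ is positive when $|y-a_j|\le(1-\alpha)\sigma$ and negative at $a_j\pm\sigma$. So it has two roots in each of the $K$ disjoint intervals $(a_j-\sigma,a_j+\sigma)$. Its degree is $2K$, so it has no other roots, and it is negative everywhere outside these intervals. By Theorem 4.1, $f=F\circ g$ is negative on $T$ and positive on a subset of [0,1] of measure at least $(1-6\alpha)K\lambda/N>\epsilon$. □

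## 5 Testing Straight Line Code with a Sign Test

### 5.1 Lower Bounds for Chosen Points

Evaluating $Q$ is the main cost of the program in Lemma 4.3. We use the following result of Knuth and Eve.

**Theorem 5.1** [Knu97, Section 4.6.4, Theorem E] *Every real polynomial of degree $K\ge3$ can be evaluated, using suitable real constants, with at most $\lfloor K/2\rfloor+2$ multiplications and $K$ additions.*

Evaluating $Q'$ as well would spoil the leading constant. However, $B$ is so large that we can select points for which a much cheaper gauge exists.

**Lemma 5.1** *In the setting of Lemma 4.3, let $K=G2^t$ with $G,t\ge1$, and let ε be sufficiently small in terms of α and $t$. Then $a_1,\dots,a_K$ can be chosen so that $Q$ has a gauge $\Lambda R'(y)^{2^t}$, where Λ is a constant and $R$ has degree $G$.*

**Proof.** Put $\xi=(\ln N)^{-2}$. Call a family of disjoint intervals *even* if their lengths agree within a factor $1+\xi$. To *thin* an even family, keep every $(\lceil2/\xi\rceil+1)$-th interval from left to right. After thinning, every gap is at least $1/\xi$ times as long as every interval.

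Begin with the even family $[a-\Delta/4,a+\Delta/4]$, $a\in B$, and perform $t$ rounds of the following steps.

1. Thin the family.
2. Group consecutive intervals in twos, and replace each group by its convex hull.
3. Keep a largest even subfamily.

All lengths lie between $1/N$ and 2, so the hulls fall into $O(\xi^{-1}\ln N)$ even families. Each round therefore reduces the number of intervals by a factor $O(\ln^5N)$. Thin once more at the end. Since $|B|\ge N^{\alpha^2/4}$ and $G\le\ln N$, at least $G$ intervals remain.

Keep $G$ of them. Each was built from $2^t$ points of $B$, and these points are the $a_j$. Choose a point $b_e$ in the $e$-th final interval, and let $h_i$ be the length of some hull kept in round $i$. Put
$$R(y)=\prod_{e=1}^G(y-b_e),\qquad\Lambda=\prod_{i=1}^th_i^{2^{i-1}}.$$

Suppose $a_j$ belongs to final interval $e$ and $|y-a_j|\le\sigma\le\Delta/4$. Exactly $2^{i-1}$ of the selected points were joined to $a_j$ in round $i$, and each is at distance $(1+O(\xi))h_i$ from $y$. Each point of another final interval $e'$ is at distance $(1+O(\xi))|b_e-b_{e'}|$ from $y$. Hence
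$$|Q_j(y)|=(1+O(K\xi))\,\Lambda\prod_{e'\ne e}|b_e-b_{e'}|^{2^t}.$$
On the other hand,
$$R'(y)=\Big(1+\sum_{e'\ne e}\frac{y-b_e}{y-b_{e'}}\Big)\prod_{e'\ne e}(y-b_{e'})=(1+O(G\xi))\prod_{e'\ne e}(b_e-b_{e'}).$$
Since $K\xi\le1/\ln N$, the ratio $|\Lambda R'(y)^{2^t}/Q_j(y)|$ tends to 1 uniformly. The degree of the numerator is $K-2^t<K$. □

**Theorem 5.2** *If $n\to\infty$ with $n=o(\lambda)$ and $\ln\lambda=o(n)$, then $\mathrm{opt}(D_n,\epsilon)\ge(\frac23-o(1))\,n\lambda/\epsilon$.*

**Proof.** Fix α, and fix $t$ with $2^t\ge2/\alpha$. Let $K=G2^t$ be the largest multiple of $2^t$ not exceeding $\frac23(1-2\alpha)n$. By Lemmas 4.3 and 5.1, every set of at most $(1-7\alpha)K\lambda/\epsilon$ points is fooled by a polynomial $f$ that uses the cheap gauge.

Compute $g$ in $o(n)$ lines, $Q$ by Theorem 5.1, and $R'$ by Horner's rule. The total for $f$ is at most
$$\tfrac32K+2G+t+o(n)\le(1-\alpha)n+o(n),$$
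which is at most $n$ for large $n$. Since α is arbitrary, the theorem follows. □

For larger ε we need a bound of order $n^2/\epsilon$. Quadratic capacity is known for arithmetic circuits with many inputs [TV97], and Koiran and Sontag [KS98] iterate a quadratic map to obtain the corresponding bound for recurrent networks. We combine such an iteration with Dirichlet's pigeonhole argument, which handles arbitrarily placed test points.

Let $\chi(z)=z^2-2$, and write $\chi^\ell$ for its $\ell$-th iterate. For $\ell\ge1$ we have $\chi^\ell(2\cos\psi)=2\cos(2^\ell\psi)$ and $\chi^\ell\ge-2$ everywhere. Also $\chi^\ell(z)>2$ for $|z|>2$.

**Lemma 5.2** *Let $b,d\ge1$ and $\ell\ge22d+2b+6$ be integers, and let $\epsilon\le\frac1{25}$. Every set $T$ of fewer than $bd/(300\epsilon)$ points is fooled by a polynomial*
$$f=-\chi^\ell(U(y))-2y^2,$$
*where $y$ is an affine function of $x$ and $U$ has degree at most $d$.*

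**Proof.** Divide [0,1] into $\lfloor1/(25\epsilon)\rfloor$ equal closed intervals. One of them contains at most $100\epsilon|T|<bd/3$ test points. Let $y$ map this interval onto $[-1,1]$.

Consider the $2^{bd}$ polynomials $2^{10d}\sum_{j=1}^dv_jy^j$ with integers $0\le v_j<2^b$. At each test point of the interval, record which eighth of $[0,1)$ contains the fractional part of the value. Two polynomials have the same record. Their difference $W$ is nonconstant, and $\cos2\pi W\ge1/\sqrt2$ at these test points.

**Claim 5.2a.** We have $\cos2\pi W\le-\frac12$ on a subset of $[-\frac12,\frac12]$ of measure at least $\frac1{12}$.

**Proof.** For every complex $z$, the integral of $\max(0,-\ln|y-z|)$ over $[-\frac12,\frac12]$ is less than 2. Sum this over the roots of $W'$ and apply Markov's inequality. The leading coefficient of $W'$ has absolute value at least $2^{10d}$, so $|W'|\ge2^{10d}e^{-4d}\ge16d$ on a set of measure at least $\frac12$.

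Cut the interval at the isolated solutions of $W'=\pm16d$ and $W''=0$. This gives at most $3d$ intervals, of total length at least $\frac12$, on which $|W'|$ is monotone and at least $16d$. Cut each of them again wherever $W$ is a multiple of $\frac13$. Every piece has length at most $1/(48d)$.

Within one interval the complete pieces have monotone lengths, and $\cos2\pi W\le-\frac12$ on every third one. In order of decreasing length, each such piece is at least as long as each of the next two. This accounts for all but two complete pieces and two end pieces. The required measure is thus at least $\frac13\left(\frac12-3d\cdot\frac4{48d}\right)=\frac1{12}$. □

Put $Z=2^{11d+b+3}$, so that $2\pi|W|\le Z$ on $[-1,1]$ and $2^\ell\ge Z^2$. Let $U=4\pi W/2^\ell$. For $|y|\le1$ put $\psi=\arcsin(U/2)$. Then $\chi^\ell(U)=2\cos(2^\ell\psi)$. From $|\arcsin s-s|\le|s|^3$ we get
$$|2^\ell\psi-2\pi W|\le Z^3/4^\ell\le2^{-15}.$$
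So $f<0$ at the test points with $|y|\le1$, and $f>0$ on the set in the claim. That set has measure at least $25\epsilon/24$ in the variable $x$. For $|y|>1$ we have $f\le2-2y^2<0$. □

Finally we keep the program length fixed and let ε tend to 0. Following Alon's idea [Alo12] of deriving ε-net bounds from density theorems, we use the multidimensional Szemerédi theorem.

**Theorem 5.3** [FK78] *For every $D$ there is an $S$ such that every subset of $\{1,\dots,S\}^D$ of density at least $\frac14$ contains points $v+te_1,\dots,v+te_D$. Here $v\in\mathbb Z^D$, $t$ is a positive integer, and the $e_j$ are the unit vectors.*

**Lemma 5.3** *Let $\ell\ge1$, and let ε be sufficiently small in terms of ℓ. Every set $T$ of at most $2^\ell/(9\epsilon)$ points is fooled by a polynomial $c-\chi^\ell(2y)^2$, where $c$ is a constant and $y$ is an affine function of $x$.*

**Proof.** Put $D=2^\ell$, $N=\lfloor D/(9\epsilon)\rfloor$ and $\rho=1/(4N+4)$. The set $E$ of points of $[\rho,1-\rho]$ at distance greater than ρ from $T$ has measure at least $\frac12$. Let $\psi_j=(2j-1)\pi/(2D)$ for $1\le j\le D$.

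Take $S$ from Theorem 5.3 and put $h_0=1/(2DS)$. If $a_0$ is uniform in $[-\frac12,\frac32]$, then for each $v\in\{1,\dots,S\}^D$ the point $a_0+h_0\sum_jv_j\cos\psi_j$ lies in $E$ with probability at least $\frac14$. Fix $a_0$ for which this happens for at least a quarter of the $v$. Theorem 5.3 gives $a$ and $h\ge h_0$ with $a+h\cos\psi_j\in E$ for all $j$.

Put $y=(x-a)/h$, $\omega=\rho/h$ and $c=4\sin^2(D\omega)$. For small ε we have $\omega<\pi/(2D)$. The polynomial is then nonnegative exactly when $y=\cos\psi$ with $|\psi-\psi_j|\le\omega$ for some $j$. Such an $x$ is within ρ of $E$, so it lies in $[0,1]\setminus T$. The set where the polynomial is positive has measure
$$2h\sin\omega\sum_j\sin\psi_j\ge hD\sin\omega\ge\frac{D}{8(N+1)}>\epsilon,$$
where we used $\sum_j\sin\psi_j\ge\sum_j\sin^2\psi_j=D/2$. □

### 5.2 Upper Bounds for Random Points

The constant $\frac23$ is matched by the count of free parameters due to Motzkin and Belaga [Knu97, Section 4.6.4].

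**Lemma 5.4** *For every $\gamma>0$,*
$$\mathrm{rand}(D_n,\epsilon)\le\frac{1+\gamma}\epsilon\Big(\big(\tfrac23n+2\big)\lambda+O_\gamma(n^2)\Big).$$

**Proof.** Suppose a program has $s$ additions and subtractions. We rewrite it in two ways.

First write each value as $cU$ with $c$ a constant, starting from $U=x$ and $U=1$. A product is $(cc')UU'$, and its nonconstant factor needs no new parameter. A sum or difference is $c(U+\mu U')$ with one new parameter μ, or is a multiple of $U'$ if $c=0$. Counting the final factor $c$, the result has at most $s+1$ parameters.

Second, write each value as $U+c$, starting from $U=x$ and $U=0$. A sum or difference needs no new parameter in $U$, and a product $(U+\mu)(U'+\mu')$ needs two. The result has at most $2(n-s)+1$ parameters.

One of these counts is at most $d=\lfloor2n/3\rfloor+1$. There are $2^{O(n\log n)}$ rewritten forms, each of degree $2^{O(n)}$ in its parameters. By Theorem 3.1 they give at most $2^{O(n^2)}M^d$ sign patterns on $M$ inputs. Now apply Lemma 3.1. □

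**Theorem 5.4** *The following hold for $D_n$.*

1. *If $n\to\infty$ with $n=o(\lambda)$ and $\ln\lambda=o(n)$, then opt and rand are both $(\frac23+o(1))\,n\lambda/\epsilon$.*
2. *If $n$ is sufficiently large, $\epsilon\le\frac1{25}$ and $\lambda\le2^{n/4}$, then both are $\Theta((n^2+n\lambda)/\epsilon)$, with absolute constants.*
3. *If $n\ge6$ and ε is sufficiently small in terms of $n$, then $2^{\lfloor n/2\rfloor}/(36\epsilon)\le\mathrm{opt}(D_n,\epsilon)\le2^{n+3}/\epsilon$.*

**Proof.** The upper bounds are Lemma 5.4 and Proposition 2.1. The lower bound in part 1 is Theorem 5.2.

For part 2, suppose first that $\lambda\le n$. Use Lemma 5.2 with $b=d=\lfloor n/60\rfloor$ and $\ell=24d+6$. This takes $2d+2\ell+5\le n$ lines and gives $\Omega(n^2/\epsilon)$. If $\lambda>n$, use Lemma 4.3 with $\alpha=\frac1{10}$, $K=\lfloor n/20\rfloor$ and $w=Q'$. With Horner's rule this takes at most $\frac34n+4K+O(1)\le n$ lines and gives $\Omega(n\lambda/\epsilon)$.

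For part 3, use Lemma 5.3 with $\ell=\lfloor n/2\rfloor-2$, which takes $2\ell+4\le n$ lines. □

## 6 Testing For Loops with a Branch

**Lemma 6.1** *For every $\gamma>0$,*
$$\mathrm{rand}(P_{n,k,m},\epsilon)\le\frac{1+\gamma}\epsilon\Big((L+5)\lambda+O_\gamma(nL^2)\Big).$$

**Proof.** Fix the number of iterations and the syntax apart from the constants. There are $(n+1)2^{O(L\log L)}$ choices. A line with two constant operands amounts to one constant. So the lines, the initialization, the lower loop bound and the condition have at most $L+4$ parameters, which we allow to be real.

For a fixed input $x$, consider the conditions along all execution paths, and the output minus $p(x)$ on each path. These are at most $2^{n+1}$ polynomials of degree at most $2^{nL}$ in the parameters. Their signs determine whether the program agrees with $p$ at $x$. Theorem 3.1 gives at most $2^{O(nL^2)}M^{L+4}$ patterns on $M$ inputs, and Lemma 3.1 applies. □

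Straight line code needs three lines for every two free constants. A loop can store a constant in almost every line and reuse a few lines to process them all. This raises the leading constant from $\frac23$ to 1.

**Theorem 6.1** *Let $k\to\infty$ with $n\ge L$, $nL=o(\lambda)$ and $\ln\lambda=o(k)$. Then $\mathrm{opt}(P_{n,k,m},\epsilon)$ and $\mathrm{rand}(P_{n,k,m},\epsilon)$ are both $(1+o(1))\,L\lambda/\epsilon$.*

**Proof.** Lemma 6.1 gives the upper bound. For the lower bound fix α. Reserve $3\log_2\lambda+O_\alpha(1)$ of the $k$ lines for computing $g$ and for a constant number of further operations. Let $k'=k-o(k)$ be the number left, and put
$$R=k'+m-1,\qquad K=k'+2(m-1)=(1-o(1))L.$$

Let $T$ have at most $(1-7\alpha)K\lambda/\epsilon$ points. By Lemma 4.3 it is fooled by $f=\theta^2Q'(g)^2-Q(g)^2$. We may take θ, the roots $a_j$ and the constants of $g$ to be rational. Consider the following program, in which `v[R+1]` stands for the constant 0 and compound expressions are split into lines.

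```
A = 1;
for i = 1 to K do
    v[1] = v[2] + c[1];  ...;  v[k'] = v[k'+1] + c[k'];
    z = g(x) - v[1];
    A' = A' * z + A;
    A  = A * z;
    s = θ² * A'² - A² + H * (m - 1/2 - i) * (K - i);
    if s > 0 then
        v[k'+1] = v[k'+2] + c[k'+1];   ...;  v[R] = v[R+1] + c[R];
        out = 1
    else
        v[k'+1] = v[k'+2] + c'[k'+1];  ...;  v[R] = v[R+1] + c'[R];
        out = 0;
output(out)
```

Since $K\le L\le n$, the program belongs to $P_{n,k,m}$.

Suppose for now that it takes the first branch in iterations $1,\dots,m-1$ and the second in iterations $m,\dots,K-1$. Let $c_j(t)$ be the constant added when $v_j$ is assigned in iteration $t$. Each such assignment reads the value of $v_{j+1}$ from the previous iteration, so
$$v_1(t)=\sum_{j=1}^{\min(t,R)}c_j(t-j+1).$$
The constant $c_j$ first appears in this sum at $t=j$, for $1\le j\le R$. The constant $c'_j$ first appears at $t=j+m-1$, for $k'<j\le R$. Thus at each time $t=1,\dots,K$ exactly one new constant appears, with coefficient 1. We can choose rational constants in that order so that $v_1(t)=a_t$ for every $t$.

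With these choices, $\theta^2A'^2-A^2$ is a polynomial in $x$ in each iteration. These $K$ polynomials are bounded on $T\cup[0,1]$. For a sufficiently large integer $H$, the last term of $s$ therefore decides its sign whenever $i<K$. By induction on $i$, every input in $T\cup[0,1]$ follows the supposed branches.

In iteration $K$ the last term vanishes, $A=Q(g(x))$ and $A'=Q'(g(x))$. Hence $s=f(x)$. The program outputs 0 on $T$, and 1 on a subset of [0,1] of measure greater than ε. Since α is arbitrary, the theorem follows. □

The other two constructions extend to loops with any bound on the number of iterations.

**Theorem 6.2** *Let $n\ge1$ and $1\le m\le k$, with $k$ larger than an absolute constant.*

1. *If $\epsilon\le\frac1{25}$ and $\lambda\le2^{k/4}$, then $\mathrm{opt}(P_{n,k,m},\epsilon)$ and $\mathrm{rand}(P_{n,k,m},\epsilon)$ are both $\Theta((nk^2+k\lambda)/\epsilon)$, with absolute constants.*
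2. *If ε is sufficiently small in terms of $n$ and $k$, then $\mathrm{opt}(P_{n,k,m},\epsilon)=2^{\Theta(nk)}/\epsilon$.*

**Proof.** The upper bounds are Lemma 6.1 and Proposition 2.1. Let $y$ be affine in $x$, and let $U$ have degree at most $d$. The following loop ends with $z_h=\chi^{nh}(U(y))$.

```
e = 1;
for i = 1 to n do
    compute y and u = U(y);
    u' = e * u;   e = 0;   z[0] = z[h] + u';
    z[1] = z[0]² - 2;  ...;  z[h] = z[h-1]² - 2;
    compute f from z[h] and y;
    if f > 0 then out = 1 else out = 0;
output(out)
```

For the polynomials of Lemmas 5.2 and 5.3 it has at most $2d+2h+8$ lines before the branch. Unused lines are filled with dummy assignments.

For part 1, take $h=\lfloor k/4\rfloor$, $d=\lfloor k/400\rfloor$ and $b=\lfloor nh/4\rfloor$. Then $nh\ge22d+2b+6$, and Lemma 5.2 gives $\Omega(nk^2/\epsilon)$. The class computes every function in $D_k$, so Theorem 5.4 also gives $\Omega(k\lambda/\epsilon)$.

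For part 2, take $d=1$ and $h=\lfloor k/2\rfloor-5$. Lemma 5.3 gives $\mathrm{opt}\ge2^{nh}/(9\epsilon)$. □

## 7 Conclusion

We have compared chosen and random test points under the uniform distribution for two constructs that branch on a computed value. In the ranges of Theorems 5.4(1) and 6.1, the best choice of points saves only a vanishing fraction of the tests. Each line of straight line code then costs $\frac2{3\epsilon}\ln\frac1\epsilon$ tests, and each line of a loop costs $\frac1\epsilon\ln\frac1\epsilon$.

We have not located exactly where chosen points begin to gain more than a constant factor. For $D_n$ this happens when $\ln(1/\epsilon)$ is somewhere between $2^{n/4}$ and about $2^n$. For loops with $m\le k$ our bounds leave the wider range from $2^{k/4}$ to $2^{O(nk)}$, because every fold uses new constants. It would be interesting to know whether a loop can fold many times with a fixed set of constants, and to find the leading constant of the quadratic term.
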